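\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\supn}[1]{\lVert#1\rVert_{\sup}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\allowdisplaybreaks

\title[Sharp Rates of Projected Gradient Descent for PINNs]{Sharp Non-Asymptotic Rates of Projected Gradient Descent for Physics-Informed Neural Networks}
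\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study projected gradient descent for shallow physics-informed neural networks and the Poisson equation in dimension $d$. Nie{\ss}en and M\"uller bounded the average loss after $T$ steps at width $m$ by $\mathcal O(1/\sqrt T+1/\sqrt m+\eps_{\rm approx})$. Under their hypotheses, a constant step size gives $\mathcal O(1/T+1/m+\eps_{\rm approx}^2)$. Our main result removes the term $1/m$, which is the size of the squared linearization error, when the activation is analytic and the projection radius exceeds the radius of the comparison class. For independent batches and $d\ge3$ this term is replaced by $\exp(-c\,m^{1/(2d)})$. A stretched exponential bound also holds for adversarial integration points, provided that they regularly visit every part of the domain. Lower bounds for general Dirichlet data show that the exponent $1/(2d)$ is optimal and that the larger radius is necessary. The proof combines a change of parameters that makes the network linear with a drift analysis on all dyadic time scales. We deduce an overall error estimate that is valid for batch size one.
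\end{abstract}
\maketitle

\section{Introduction}

Physics-informed neural networks (PINNs) solve a partial differential equation by minimizing the squared residual of a neural network at a set of integration points \cite{RPK}. These points cost little to generate and are often redrawn or adapted during training. The network therefore sees far more points than it has neurons, and convergence results for over-parameterized networks do not apply.

Nie{\ss}en and M\"uller \cite{NM} gave a guarantee for this regime. For a shallow network of width $m$, trained on the Poisson equation by $T$ steps of projected gradient descent with projection radius $p$, their Theorem~6 bounds the average empirical loss, up to a logarithm, by
\begin{equation}\label{eq:old}
C\Big(\frac1{\sqrt T}+\frac1{\sqrt m}+\eps_p\Big).
\end{equation}
Here $\eps_p$ is the distance from the solution to a class $\F^p$ of infinitely wide linearized networks. Even when $\eps_p=0$, this asks for about $\eps^{-2}$ steps and $\eps^{-2}$ neurons to reach loss $\eps$. Their bound on the exact loss also asks for batches of size $\eps^{-2}$. We show that the same algorithm needs much less.

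\subsubsection*{Contributions}
We keep the network, the initialization and the algorithm of \cite{NM}, and we allow a constant step size.
\begin{itemize}
\item Under the hypotheses of \cite{NM}, every term of \eqref{eq:old} can be squared, see Theorem~\ref{thm:general}.
\item Our main result is Theorem~\ref{thm:main}. For analytic activations, independent batches, $d\ge3$ and any $q<p$, it gives the bound
\begin{equation}\label{eq:new}
C\Big(\frac1T+\exp\big(-c\,m^{1/(2d)}\big)+\eps_q^2\Big)
\end{equation}
for all $m$ and $T$. It also gives stretched exponential bounds for $d=2$, and for deterministic or adaptive integration points that satisfy a covering condition.
\item Theorem~\ref{thm:lower} shows that the exponent $1/(2d)$ is optimal, and that for $q=p$ the optimal width term is $1/m$.
\item Theorem~\ref{thm:overall} bounds the squared $H^{1/2}$ error by \eqref{eq:new} for any batch size. If the solution lies in $\F^q$, then $\mathcal O(1/\eps)$ integration points and $\mathcal O(\log^{2d}(1/\eps))$ neurons suffice for squared error $\eps$.
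\end{itemize}

\subsubsection*{Related works}
On a fixed set of integration points, gradient methods for PINNs converge once the network is wide enough in terms of that set, see \cite{LY,GGN} and the recent works \cite{Gao,Lyu}. Next to \cite{NM}, the closest work is that of Zeng and Gu \cite{ZG}. They analyze stochastic gradient descent for $\mathrm{ReLU}^3$ networks at a width that does not depend on the sample size but is polynomial in $1/\eps$. The analysis of projected stochastic gradient descent surveyed in \cite{JWYZ} also uses networks of polynomial size, as do the fast rates for regression in \cite{NgM,ZWW}. Ji and Telgarsky \cite{JT}, whose drift argument is the basis of \cite{NM}, obtain polylogarithmic width for classification with a margin. There the linearization error has to be small only compared with the margin. For the squared loss, such an argument needs it to be smaller than the desired accuracy.

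Rates beyond the Monte Carlo rate are known for models that are linear in their trained parameters. We refer to \cite{Bach} for random features, to \cite{MY,CLP} for their use in PDEs, and to \cite{LMX} for polynomial interpolation in the weight variable. In our setting the hidden weights move, the loss is not convex, and each neuron is constrained.

Several of our tools are classical. Theorem~\ref{thm:general} adds the self-bounding property of the squared loss \cite{CLW,SST} to the argument of \cite{NM}. The passage from a sampling inequality to a quadrature rule by duality follows \cite{MNW}, and Lemma~\ref{lem:norming} is a sampling inequality of the kind studied in \cite{RZ}. Moving comparison points appear in online learning \cite{Zin}, and the dyadic summation \eqref{eq:sewing} comes from Young integration \cite{Young}. The exponent $1/(2d)$ has the same origin as the root-exponential barrier of \cite{PTK} for stable approximation from equispaced samples. The steps that are new, to our knowledge, are Lemma~\ref{lem:exact} and Proposition~\ref{prop:lookback}.

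\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\supn{\cdot}$ for the supremum norm on $\overline\Omega$, and $\avg$ for a normalized integral. For $H\in\R^{m\times d}$ with rows $H_i$ we set
\[
\norm H_1=\frac1{\sqrt m}\sum_i|H_i|,\qquad \norm H_2^2=\sum_i|H_i|^2,\qquad \norm H_\infty=\sqrt m\max_i|H_i|.
\]
Then $\norm H_1\le\norm H_2\le\norm H_\infty$, and the first and last norms are dual for the Frobenius product $\ip\cdot\cdot$. The polynomials on $\R^d$ of degree at most $n$ in each variable form the space $\Pi_n$. Positive constants $C,c$ may change from line to line. They may depend on $d,\Omega,a,\sigma,\lambda,p,q$ and on a bound for the data $|f|,|g|$, all introduced below, and on nothing else unless we say so.

\section{Preliminaries on Physics-Informed Neural Networks}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded $C^{2,\beta}$ domain and let $c_\Omega=\sup_{x\in\Omega}|x|$. Let $u^*\in C^2(\overline\Omega)$ solve
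\[
-\Delta u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .
\]
The problem in \cite{NM} is the case $g=0$.

\subsubsection*{Loss functions}
Define $\A u(z)=\Delta u(z)$ for $z\in\Omega$ and $\A u(z)=u(z)$ for $z\in\partial\Omega$. An integration set $S$ consists of points $x_1,\dots,x_{b_\Omega}\in\Omega$ and $y_1,\dots,y_{b_{\partial\Omega}}\in\partial\Omega$. For a penalty $\lambda>0$ it defines the seminorm
\[
\norm r_S^2=\frac1{b_\Omega}\sum_jr(x_j)^2+\frac\lambda{b_{\partial\Omega}}\sum_jr(y_j)^2\le(1+\lambda)\supn r^2 .
\]
The empirical loss of a model $F(\cdot;\theta)$ is $E_S(\theta)=\norm{\A(F(\cdot;\theta)-u^*)}_S^2$. Its expectation for uniformly distributed points is the exact loss
\[
E(\theta)=\avg_\Omega(\Delta F(\cdot;\theta)+f)^2+\lambda\avg_{\partial\Omega}(F(\cdot;\theta)-g)^2 .
\]
As in \cite{NM}, we use the regularity estimate \cite[Theorem 8]{MZ}
\begin{equation}\label{eq:reg}
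\norm{F(\cdot;\theta)-u^*}_{H^{1/2}(\Omega)}^2\le C\,E(\theta).
\end{equation}

\subsubsection*{Network and training algorithm}
For even $m$ let
\[
F(x;\theta)=\frac1{\sqrt m}\sum_{i=1}^mc_i\,\sigma(\theta_i\cdot x).
\]
Let $\rho$ be the standard normal distribution conditioned on $Q=[-a,a]^d$. We use only that its density on $Q$ is bounded above and away from zero. For $i\le m/2$ we draw independent weights $w_i=w_{i+m/2}\sim\rho$ and signs $c_i=-c_{i+m/2}$, and we set $\theta_i(0)=w_i$ for all $i$. The signs are not trained. Given a radius $p>0$, a step size $\eta$ and integration sets $S_t$, the algorithm is
\begin{equation}\label{eq:alg}
\theta_i(t+1)=\operatorname{proj}_{\overline B(w_i,\,p/\sqrt m)}\big(\theta_i(t)-\eta\nabla_{\theta_i}E_{S_t}(\theta(t))\big),\qquad i=1,\dots,m.
\end{equation}
Thus the displacement $H_t=\theta(t)-\theta(0)$ stays in $K=\{H:\norm H_\infty\le p\}$. We abbreviate $E_t=E_{S_t}(\theta(t))$.

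\begin{assumption}\label{ass:smooth}
The activation $\sigma\in C^4(\R)$ satisfies $|\sigma^{(k)}|\le\sigma_k$ for $k=1,\dots,4$, where $\sigma_k>0$.
\end{assumption}

\begin{assumption}\label{ass:analytic}
The activation is real analytic on $\R$.
\end{assumption}

Assumption~\ref{ass:smooth} is that of \cite{NM} and is in force throughout. The examples named there, namely $\tanh$, the sigmoid, sine, cosine and Swish, also satisfy Assumption~\ref{ass:analytic}.

\section{Optimization Guarantees for Projected Gradient Descent}

On $K$ the network differs from its linearization by up to order $1/\sqrt m$. A drift analysis with a fixed comparison point therefore stops at loss $1/m$. To go further, we let the comparison point depend on the current iterate in such a way that the linearization error is exponentially small. The main task is then to control the motion of this point.

\subsection{Tangent Features and the Drift Inequality}

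The comparison class $\F^q$ of \cite{NM} consists of the functions
\[
u(x)=\E_{w\sim\rho}\big[\sigma'(w\cdot x)\,x\cdot v(w)\big]
\]
with a measurable transport map $v$ satisfying $\sup|v|\le q$. The approximation error is
\[
\eps_q=\inf_{u\in\F^q}\Big(\sup_{\partial\Omega}|u-u^*|+\sup_\Omega|\Delta u-\Delta u^*|\Big)\ \ge\ \inf_{u\in\F^q}\supn{\A(u-u^*)} .
\]
For a test function $\varphi$ of the weight variable we define
\[
N_H(\varphi)=\frac1{\sqrt m}\sum_ic_i\varphi(w_i+H_i),\qquad
\J\varphi=\Big(\frac{c_i}{\sqrt m}\nabla\varphi(w_i)\Big)_{i},\qquad
\ell_v(\varphi)=\E_\rho[\nabla\varphi\cdot v].
\]
The symmetric initialization gives $N_0=0$, and $\J\varphi$ is the gradient of $H\mapsto N_H(\varphi)$ at $0$. If $|\nabla\varphi|\le\omega$ within distance $p/\sqrt m$ of $Q$, then for $H\in K$ and $\sup|v|\le p$,
\begin{equation}\label{eq:basic}
\norm{\nabla_HN_H(\varphi)}_\infty\le\omega,\qquad|N_H(\varphi)|\le p\omega,\qquad|\ell_v(\varphi)|\le p\omega .
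\end{equation}

Put $\psi_z(w)=|w|^2\sigma''(w\cdot z)$ for $z\in\Omega$ and $\psi_z(w)=\sigma(w\cdot z)$ for $z\in\partial\Omega$. If $u$ has transport map $v$, then $\A u(z)=\ell_v(\psi_z)$. The residual of the network at $\theta(0)+H$ is
\[
r_H(z)=N_H(\psi_z)-\A u^*(z),
\]
and $\nabla r_H$ denotes its gradient in $H$. For $|w|\le R\coloneqq a\sqrt d+p$ we have
\[
|\nabla\psi_z(w)|\le G\coloneqq\max\{c_\Omega\sigma_1,\ 2R\sigma_2+R^2c_\Omega\sigma_3\}.
\]
We set
\[
\eta_0=\frac1{4(1+\lambda)G^2},\qquad M=(1+\lambda)\big(pG+\supn{\A u^*}\big)^2 .
\]
By \eqref{eq:basic}, the number $M$ bounds $(1+\lambda)\supn{r_H}^2$ for $H\in K$ and $(1+\lambda)\supn{\A(u-u^*)}^2$ for $u\in\F^p$.

Write $\Gamma_t=\nabla E_{S_t}(\theta(t))$ and $X_t=H_{t+1}-H_t$. The correction $\nu_t$ made by the projection is defined by $X_t=-\eta\Gamma_t-\nu_t$.

\begin{lem}[One step]\label{lem:step}
Let $0<\eta\le\eta_0$. Then $\norm{X_t}_2^2\le\eta E_t$, and for all $Z,\xi\in\R^{m\times d}$,
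\begin{align}
\norm{H_{t+1}-Z}_2^2&\le\norm{H_t-Z}_2^2-2\eta\ip{\Gamma_t}{H_t-Z}+\eta E_t-2(p-\norm Z_\infty)\norm{\nu_t}_1,\label{eq:step}\\
\ip{\Gamma_t}\xi&\ge E_t-\norm{r_{H_t}-\ip{\nabla r_{H_t}}\xi}_{S_t}^2 .\label{eq:corr}
\end{align}
\end{lem}

\begin{proof}
The Cauchy--Schwarz inequality gives $\norm{\Gamma_t}_2^2\le4(1+\lambda)G^2E_t$. The projection is nonexpansive, so $\norm{X_t}_2^2\le\eta^2\norm{\Gamma_t}_2^2\le\eta E_t$. A nonzero row of $\nu_t$ is a positive multiple of the corresponding row of $H_{t+1}$, which then has length $p/\sqrt m$. Hence $\ip{\nu_t}{H_{t+1}-Z}\ge(p-\norm Z_\infty)\norm{\nu_t}_1$. Moreover,
\begin{align*}
\norm{H_{t+1}-Z}_2^2-\norm{H_t-Z}_2^2&=2\ip{X_t}{H_{t+1}-Z}-\norm{X_t}_2^2\\
&=-2\eta\ip{\Gamma_t}{H_t-Z}-2\ip{\nu_t}{H_{t+1}-Z}-2\eta\ip{\Gamma_t}{X_t}-\norm{X_t}_2^2 .
\end{align*}
The last two terms add up to at most $\eta^2\norm{\Gamma_t}_2^2$, which proves \eqref{eq:step}. With $r=r_{H_t}$ and $e=r-\ip{\nabla r}\xi$, we have $\ip{\Gamma_t}\xi=2\ip r{r-e}_{S_t}\ge\norm r_{S_t}^2-\norm e_{S_t}^2$.
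\end{proof}

\subsection{Linearization and Approximation Errors}

The three lemmas of this subsection are proved in the appendix. The first is a version of \cite[Lemmas 4 and 5]{NM} that is uniform in the integration point.

\begin{lem}[Fixed comparison point]\label{lem:fixed}
Let $u\in\F^p$ and $\delta\in(0,1)$. With probability at least $1-\delta$ there is $Z\in K$ such that, for all $H\in K$,
\[
\supn{r_H-\ip{\nabla r_H}{H-Z}-\A(u-u^*)}\le C\sqrt{\frac{\log(2/\delta)}m}.
\]
The constant is bounded by a polynomial in $a,d,c_\Omega,p,\sigma_1,\dots,\sigma_4$.
\end{lem}

For analytic activations, a small Lipschitz correction of the comparison point makes this error exponentially small. We need this both for targets in $\F^q$ and for targets that are themselves networks.

\begin{lem}[Moving comparison points]\label{lem:exact}
Let Assumption~\ref{ass:analytic} hold, let $0<q<p$ and put $\gamma=\frac12(1-q/p)$. There are constants $C_0,C_1$ with the following property. Suppose that $n\ge1$ and $\delta\in(0,1)$ satisfy
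\[
m\ge C_0n^{2d}\log(2/\delta)\qquad\text{and}\qquad\kappa\coloneqq C_1n^2/\sqrt m\le1 .
\]
Then, with probability at least $1-\delta$, there are maps $\chi_Y\colon K\to\R^{m\times d}$, indexed by the $Y$ with $\norm Y_\infty\le2p$, such that
\begin{equation}\label{eq:chi}
\norm{\chi_Y(H)}_\infty\le\kappa p,\qquad\norm{\chi_Y(H)-\chi_Y(H')}_2\le\kappa\norm{H-H'}_2 ,
\end{equation}
and such that the functions $e_Y(H)=r_H-\ip{\nabla r_H}{H-Y+\chi_Y(H)}$ satisfy the following.
\begin{enumerate}
\item For every $u\in\F^q$ there is $Y$ with $\norm Y_\infty\le(1-\gamma)p$ and $\supn{e_Y(H)-\A(u-u^*)}\le Ce^{-cn}$ for all $H\in K$.
\item For every $H'\in K$ there is $Y$ with $Y-\chi_Y(H')=H'$ and $\supn{e_Y(H)-r_{H'}}\le Ce^{-cn}$ for all $H\in K$.
\end{enumerate}
\end{lem}

The third lemma is needed only for dependent integration sets. We call $\mathcal Z\subset\overline\Omega$ an \emph{$h$-net} if every point of $\Omega$ is within distance $h$ of a point of $\mathcal Z\cap\Omega$, and every point of $\partial\Omega$ is within distance $h$ of a point of $\mathcal Z\cap\partial\Omega$.

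\begin{lem}[Control of the residual by a net]\label{lem:norming}
Let Assumption~\ref{ass:analytic} hold. There is $c_0>0$ such that for $n\ge1$, $hn^2\le c_0$, every $h$-net $\mathcal Z$, every $H\in K$ and every $u\in\F^p$,
\[
\supn{r_H}\le2\sup_{\mathcal Z}|r_H|+3\supn{\A(u-u^*)}+Ce^{-cn}.
\]
\end{lem}

\subsection{Finite-Time Bounds for Projected Gradient Descent}

We begin with the bound that holds in the full generality of \cite[Theorem 6]{NM}.

\begin{thm}[Arbitrary integration sets]\label{thm:general}
Let $0<\eta\le\eta_0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the initialization, the iterates \eqref{eq:alg} satisfy
\[
\frac1T\sum_{t=0}^{T-1}E_{S_t}(\theta(t))\le\frac{p^2}{\eta T}+\frac{C\log(2/\delta)}m+4(1+\lambda)\eps_p^2
\]
simultaneously for all $T$ and all sequences of integration sets. The constant $C$ is bounded by a polynomial in $a,d,\lambda,c_\Omega,p,\sigma_1,\dots,\sigma_4$.
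\end{thm}

\begin{proof}
Choose $u\in\F^p$ with $\supn{\A(u-u^*)}\le\eps_p+m^{-1/2}$, and take $Z$ from Lemma~\ref{lem:fixed}. Lemma~\ref{lem:step} with $\xi=H_t-Z$ gives
\[
\norm{H_{t+1}-Z}_2^2\le\norm{H_t-Z}_2^2-\eta E_t+2\eta(1+\lambda)\Big(\eps_p+C\sqrt{\log(2/\delta)/m}\Big)^2 .
\]
Sum over $t$ and use $\norm{H_0-Z}_2\le p$.
\end{proof}

Our main theorem treats independent integration sets and, separately, sets with the following deterministic property.

\begin{defi}
Let $h>0$ and $\tau\in\N$. The sets $S_t=((x_j^t),(y_j^t))$, $0\le t<T$, are \emph{$(h,\tau)$-covering} if, for all $0\le s\le T-\tau$, $x\in\Omega$ and $y\in\partial\Omega$,
\[
\sum_{t=s}^{s+\tau-1}\frac{\#\{j:|x_j^t-x|\le h\}}{b_\Omega}\ge\frac1\tau
\qquad\text{and}\qquad
\sum_{t=s}^{s+\tau-1}\frac{\#\{j:|y_j^t-y|\le h\}}{b_{\partial\Omega}}\ge\frac1\tau .
\]
\end{defi}

\begin{thm}[Stretched exponential rate in the width]\label{thm:main}
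Let Assumption~\ref{ass:analytic} hold and let $0<q<p$. There are $C,c>0$ such that for all even $m$, all $T\ge1$, all batch sizes, $0<\eta\le\eta_0$ and $\delta\in(0,1)$, the iterates \eqref{eq:alg} satisfy
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}E_{S_t}(\theta(t))\le C\Big(\frac{\eta^{-1}+\log(2/\delta)}T+\frac{e^{-cn_*}}\eta+\eps_q^2\Big)
\end{equation}
with probability at least $1-\delta$ in each of the following cases.
\begin{itemize}
\item[(a)] The sets $S_t$ are i.i.d.\ with an arbitrary law, they are independent of the initialization, and
\[
n_*=\min\Big\{\Big(\frac m{\log(2/\delta)}\Big)^{1/(2d)},\ m^{1/6}\Big\}.
\]
In this case \eqref{eq:main} also holds with $\overline E(\theta)=\E_S[E_S(\theta)]$ in place of $E_{S_t}(\theta)$. Moreover, $\eps_q^2$ may be replaced by $\inf_{u\in\F^q}\E_S\norm{\A(u-u^*)}_S^2$.
\item[(b)] The sets $S_t$ are $(h,\tau)$-covering, and
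\[
n_*=\min\Big\{\Big(\frac m{\log(2/\delta)}\Big)^{1/(2d)},\ \Big(\frac m{\tau^4}\Big)^{1/6},\ h^{-1/2}\Big\}.
\]
In this case the bound holds simultaneously for all such sequences, so the sets may depend on the initialization and on the iterates in any way.
\end{itemize}
\end{thm}

\begin{rem}[Realizability]
Let $u^*\in\F^q$, take $\eta=\eta_0$ and fix $\delta$. In case (a), loss $\eps$ is reached with $T=\mathcal O(1/\eps)$ and $m=\mathcal O(\log^{\max\{2d,6\}}(1/\eps))$. This includes fresh samples, minibatches drawn with replacement from a fixed set, and full gradient descent on a fixed set of any size.

For case (b), take $h$ of order $\log^{-2}(1/\eps)$ and fixed batch sizes. Suppose that one interior point and one boundary point of each batch cycle through an $h$-net with $\mathcal O(h^{-d})$ elements. The other points may be arbitrary, for example points of maximal residual. Then $\tau=\mathcal O(h^{-d})$, so $T=\mathcal O(1/\eps)$ and $m=\mathcal O(\log^{8d+6}(1/\eps))$ suffice.
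\end{rem}

\begin{rem}[Limitations]
Unlike in Theorem~\ref{thm:general}, we do not obtain polynomial dependence of the constants on $d$. We do not know the optimal exponent for $d=2$ or in case (b), nor whether some condition on the integration sets is necessary.
\end{rem}

Both cases follow from one deterministic inequality. It bounds the cost of moving the comparison point by a small multiple of the losses of \emph{earlier} iterates on the \emph{current} integration set. Define
\[
\pi_i=\frac1n\sum_{j=0}^{n-1}2^{-j}\mathbf 1_{\{i<2^j\}}\quad(i\ge0),\qquad
B_t=\sum_{s=0}^t\pi_{t-s}E_{S_t}(\theta(s)),
\]
and note that $\sum_i\pi_i=1$.

\begin{prop}[Multiscale drift inequality]\label{prop:lookback}
Suppose that the conclusion of Lemma~\ref{lem:exact} holds, that $\kappa n\le\gamma/5$ and that $0<\eta\le\eta_0$. Then, for all integration sets and all $u\in\F^q$,
\begin{equation}\label{eq:lookback}
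\sum_{t<T}E_t\le\frac C\eta\big(1+Te^{-cn}\big)+4\sum_{t<T}\norm{\A(u-u^*)}_{S_t}^2+8\kappa n\sum_{t<T}B_t .
\end{equation}
\end{prop}

\begin{proof}
Extend the trajectory by $H_t=0$ for $t<0$ and $H_t=H_T$ for $t>T$. Then $X_t=0$ outside $[0,T)$, and all sums over $t$ below are restricted to $0\le t<T$.

Fix a shift $k\in\{0,\dots,2^n-1\}$. The \emph{blocks of level $j$}, for $0\le j\le n$, are the integer intervals $[k+i2^j,k+(i+1)2^j)$ with $i\in\mathbb Z$. For a block $I=[s,s')$ let $X_I=H_{s'}-H_s$. We set
\[
W(I)=\sum_{\text{blocks }I'\subsetneq I}\norm{X_{I'}}_2^2,\qquad
W=\sum_{\text{blocks $I$ of level}<n}\norm{X_I}_2^2,\qquad
V=p\sum_t\norm{\nu_t}_1 .
\]
On each level, the sum of $W(I)$ over all blocks is at most $W$.

\smallskip\noindent\textbf{Drift on one block.}
Fix $Y$ with $\norm Y_\infty\le2p$. For a block $I=[s,s')$ put
\[
\Sigma_I=\sum_{t\in I}\ip{\chi_Y(H_t)-\chi_Y(H_s)}{X_t}.
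\]
This is zero on level $0$. If $I$ has the halves $I'=[s,s'')$ and $I''=[s'',s')$, then
\[
\Sigma_I=\Sigma_{I'}+\Sigma_{I''}+\ip{\chi_Y(H_{s''})-\chi_Y(H_s)}{X_{I''}}.
\]
By \eqref{eq:chi}, the last term has modulus at most $\frac\kappa2(\norm{X_{I'}}_2^2+\norm{X_{I''}}_2^2)$. Induction on the level gives
\begin{equation}\label{eq:sewing}
2|\Sigma_I|\le\kappa W(I).
\end{equation}

Now let $Z=Y-\chi_Y(H_s)$ and $\zeta_t=\chi_Y(H_t)-\chi_Y(H_s)$. Then $\norm{\zeta_t}_\infty\le2\kappa p$ and $H_t-Z+\zeta_t=H_t-Y+\chi_Y(H_t)$. From \eqref{eq:corr} and $\eta\Gamma_t=-X_t-\nu_t$ we obtain
\begin{align*}
\eta\ip{\Gamma_t}{H_t-Z}&=\eta\ip{\Gamma_t}{H_t-Z+\zeta_t}+\ip{X_t+\nu_t}{\zeta_t}\\
&\ge\eta E_t-\eta\norm{e_Y(H_t)}_{S_t}^2+\ip{X_t}{\zeta_t}-2\kappa p\norm{\nu_t}_1 .
\end{align*}
We insert this into \eqref{eq:step}, sum over $I$ and use \eqref{eq:sewing}. The result is
\begin{multline}\label{eq:block}
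\norm{H_{s'}-Z}_2^2+\eta\sum_{t\in I}E_t+2\big(p-\norm Z_\infty-2\kappa p\big)\sum_{t\in I}\norm{\nu_t}_1\\
\le\norm{H_s-Z}_2^2+2\eta\sum_{t\in I}\norm{e_Y(H_t)}_{S_t}^2+\kappa W(I).
\end{multline}

\smallskip\noindent\textbf{Bounding $W$.}
Let $I=[s,s')$ be a block of level $j<n$ with $s\ge0$. Choose $Y$ by Lemma~\ref{lem:exact}(2) with $H'=H_s$. Then $Z=H_s\in K$, and \eqref{eq:block} gives
\[
\norm{X_I}_2^2\le4\eta\sum_{t\in I}\big(E_{S_t}(\theta(s))+Ce^{-cn}\big)+4\kappa p\sum_{t\in I}\norm{\nu_t}_1+\kappa W(I).
\]
On each level, at most one block with $s<0$ has $X_I\ne0$, and this block satisfies $\norm{X_I}_2\le p$. Let $s_j(t)$ be the left endpoint of the block of level $j$ that contains $t$, and put
\[
L_k=\sum_{j<n}\ \sum_{t:\,s_j(t)\ge0}\big(E_{S_t}(\theta(s_j(t)))+Ce^{-cn}\big).
\]
Summing over all blocks of level below $n$ gives $W\le np^2+4\eta L_k+4\kappa nV+\kappa nW$. Since $\kappa n\le1/2$,
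\begin{equation}\label{eq:W}
W\le2np^2+8\eta L_k+4V .
\end{equation}

\smallskip\noindent\textbf{Bounding the loss.}
At most $2+2^{-n}T$ blocks of level $n$ meet $[0,T)$. On these blocks we choose $Y$ by Lemma~\ref{lem:exact}(1). Then $\norm Z_\infty\le(1-\gamma+\kappa)p\le p$ and $\norm{H_s-Z}_2\le2p$. We sum \eqref{eq:block} and insert \eqref{eq:W}:
\begin{multline*}
\eta\sum_tE_t+2(\gamma-3\kappa)V\le4p^2(2+2^{-n}T)+4\eta\sum_t\big(\norm{\A(u-u^*)}_{S_t}^2+Ce^{-cn}\big)\\
+2\kappa np^2+8\kappa\eta L_k+4\kappa V .
\end{multline*}
Since $\gamma\ge5\kappa$, the terms containing $V$ can be dropped. Finally we average over the shift $k$. For fixed $t$ and $j$, the lag $t-s_j(t)$ is uniform on $\{0,\dots,2^j-1\}$. Hence the average of $L_k$ is at most $n\sum_tB_t+CnTe^{-cn}$. Division by $\eta$ gives \eqref{eq:lookback}.
\end{proof}

We also use the multiplicative Chernoff bounds for adapted sequences. If $U_t\in[0,M]$ has conditional mean $\mu_t$ given the past, then each of the inequalities
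\begin{equation}\label{eq:chernoff}
\sum_{t<T}U_t\le2\sum_{t<T}\mu_t+M\log\frac1\delta,\qquad
\sum_{t<T}\mu_t\le2\sum_{t<T}U_t+2M\log\frac1\delta
\end{equation}
holds with probability at least $1-\delta$. Indeed, $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. So the exponentials of $\sum(U_t-2\mu_t)/M$ and $\sum(\mu_t/2-U_t)/M$ are supermartingales, and Markov's inequality applies.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case (a) set $\tau=1$. Let $n=\lfloor c_1n_*\rfloor$ with a small constant $c_1$. If $n=0$, the claim follows from the bound $M$ on all losses after enlarging $C$. Otherwise we have $\kappa n\tau^2\le C_1c_1^3$. For small $c_1$, Lemma~\ref{lem:exact} applies with failure probability $\delta/4$, and $\kappa n\le\gamma/5$. We fix an initialization for which its conclusion holds, so that \eqref{eq:lookback} is available.

\smallskip\noindent\textbf{Case (a).}
Before sampling, fix $u\in\F^q$ such that $\E_S\norm{\A(u-u^*)}_S^2$ is within $1/T$ of its infimum. This infimum is at most $(1+\lambda)\eps_q^2$. Given $S_0,\dots,S_{t-1}$, the conditional means of $E_t$ and $B_t$ are $\overline E(\theta(t))$ and $\sum_{s\le t}\pi_{t-s}\overline E(\theta(s))$. We apply \eqref{eq:chernoff} three times with failure probability $\delta/4$ and obtain
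\begin{gather*}
\sum_tB_t\le2\sum_t\overline E(\theta(t))+M\log\frac4\delta\le4\sum_tE_t+5M\log\frac4\delta,\\
\sum_t\norm{\A(u-u^*)}_{S_t}^2\le2T\,\E_S\norm{\A(u-u^*)}_S^2+M\log\frac4\delta .
\end{gather*}
For small $c_1$ we have $32\kappa n\le1/2$, so the multiple of $\sum_tE_t$ on the right of \eqref{eq:lookback} can be absorbed on the left. This proves \eqref{eq:main}. The bound for $\overline E$ then follows from the first line of the display.

\smallskip\noindent\textbf{Case (b).}
For $0\le s\le T-\tau$ let $\mathcal E_s=\sum_{t=s}^{s+\tau-1}E_t$. For $t$ in this window, Lemma~\ref{lem:step} gives
\[
\supn{r_{H_t}-r_{H_s}}^2\le G^2\norm{H_t-H_s}_2^2\le G^2\eta\tau\mathcal E_s .
\]
Let $x\in\Omega$. The interior points of the window within distance $h$ of $x$ have total weight at least $1/\tau$. Hence one of them satisfies $r_{H_t}(x_j^t)^2\le\tau\mathcal E_s$. The same holds on the boundary with an extra factor $1/\lambda$. It follows that $\{z:r_{H_s}(z)^2\le C\tau\mathcal E_s\}$ is an $h$-net. Since $hn^2\le c_1^2\le c_0$, Lemma~\ref{lem:norming} gives, for every $u\in\F^q$,
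\[
\supn{r_{H_s}}^2\le C\big(\tau\mathcal E_s+\supn{\A(u-u^*)}^2+e^{-cn}\big).
\]
There are fewer than $\tau$ remaining indices $s$, and for them we use the bound $M$. Therefore
\[
\sum_tB_t\le(1+\lambda)\sum_{s<T}\supn{r_{H_s}}^2\le C\tau^2\sum_tE_t+M\tau+CT\big(\supn{\A(u-u^*)}^2+e^{-cn}\big).
\]
We insert this into \eqref{eq:lookback}. As $\kappa n\tau^2\le C_1c_1^3$, the first term can be absorbed for small $c_1$, and the second contributes a constant. Taking the infimum over $u$ proves \eqref{eq:main}.
\end{proof}

\subsection{Examples Showing Sharpness}

The order $1/T$ of the time average cannot be improved, since its first summand is $\norm{\A u^*}_{S_0}^2/T$. The power of the approximation error is also optimal. To see this, take $\sigma=\tanh$, the unit ball and $u^*=\eps(1-|x|^2)$. Every network is odd and $u^*$ is even, so $E(\theta)\ge(2d\eps)^2\ge\eps_q^2$ for all $\theta$ and $q$.

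The next theorem concerns the width. It applies to every admissible parameter, and thus to every algorithm that respects the projection constraint. The data are $f=-\Delta u^*$ and $g=u^*|_{\partial\Omega}$. In general $g\neq0$, and we do not claim these lower bounds for the subclass $g=0$.

\begin{thm}[Lower bounds in the width]\label{thm:lower}
Let $\sigma=\tanh$.
\begin{enumerate}
\item There is $u^*\in\F^p$ such that, for all large $m$, with probability at least $1/3$,
\[
\inf_{H\in K}E(\theta(0)+H)\ge c/m .
\]
\item Let $d\ge3$, $0<q\le p$ and $\delta\in(0,1)$. For all large $m$ there is a deterministic $u^*\in\F^q$, depending on $m$, such that with probability at least $1-\delta$,
\[
\inf_{H\in K}E(\theta(0)+H)\ge\exp\big(-C_\delta\,m^{1/(2d)}\big).
\]
\end{enumerate}
\end{thm}

Under uniform sampling, the second inequality in \eqref{eq:chernoff} transfers both bounds to the average empirical loss for large $T$. So the width terms in Theorem~\ref{thm:general} and, for $d\ge3$, in Theorem~\ref{thm:main}(a) are sharp, and the hypothesis $q<p$ cannot be dropped.

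\begin{proof}
Let $v$ be the transport map of $u^*$, which we choose below. For $H\in K$ put $\Lambda=\ell_v-N_H$, so that
\[
U(x)\coloneqq u^*(x)-F(x;\theta(0)+H)=\Lambda\big(w\mapsto\tanh(w\cdot x)\big).
\]
By \eqref{eq:reg} it suffices to bound $\norm U_{L^2(\Omega)}$ from below.

\smallskip\noindent\textbf{Part (1).}
Choose a closed ball $B\subset\Omega$ whose center $x_0$ satisfies $x\cdot x_0>0$ for $x\in B$. Let $\varphi(w)=\avg_{x\in B}\tanh(w\cdot x)$. Then $x_0\cdot\nabla\varphi>0$, so $|\nabla\varphi|\ge c$ on $Q$. The analytic function $|\nabla\varphi|^2$ tends to zero along the ray through $x_0$, so it is not constant on $Q$. We take $v=p\nabla\varphi/|\nabla\varphi|$.

Let $\varrho=p/\sqrt m$. Two paired neurons starting at $w$ contribute $\varphi(w+s+t)-\varphi(w+s-t)$ to $\sqrt mN_H(\varphi)$, for vectors $s,t$ with $|s|^2+|t|^2\le\varrho^2$. We have $|t|\le\varrho-|s|^2/(2\varrho)$. By Taylor's theorem the contribution is at most
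\[
2|t|\big(|\nabla\varphi(w)|+C|s|\big)+C\varrho^3
\le2\varrho|\nabla\varphi(w)|-\frac{c|s|^2}\varrho+C\varrho|s|+C\varrho^3
\le2\varrho|\nabla\varphi(w)|+C\varrho^3 .
\]
Hence, for all $H\in K$,
\[
\avg_BU=\Lambda(\varphi)\ge p\Big(\E_\rho|\nabla\varphi|-\frac2m\sum_{i\le m/2}|\nabla\varphi(w_i)|\Big)-\frac Cm .
\]
By the central limit theorem, for large $m$ the right-hand side exceeds $c/\sqrt m$ with probability at least $1/3$. The Cauchy--Schwarz inequality proves (1).

\smallskip\noindent\textbf{Part (2): a polynomial that the neurons miss.}
Let $n\ge3$, let $T_n$ be the Chebyshev polynomial, and define
\[
k_n(s)=\frac{1-T_n(s)}{n^2(1-s)},\qquad P_+(w)=\prod_{l=1}^dk_n(w^l/a)^2,\qquad P(w)=P_+(w)-P_+(-w),
\]
where $w^l$ are the coordinates of $w$. We have $k_n(1)=1$ and $0\le k_n\le1$ on $[-1,1]$. In the complex $2n^{-2}$-neighborhood of $[-1,1]$ we have $|T_n|\le C$. Thus $|k_n(s)|\le C/(1+n^2|1-s|)$ there, where we use the maximum principle on the disc $|1-s|\le n^{-2}$. Cauchy's estimate gives
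\begin{equation}\label{eq:envelope}
\sup_{|y|\le a/n^2}|\nabla P_+(w+y)|\le Cn^2\prod_l\big(1+n^2(1-w^l/a)\big)^{-2},\qquad w\in Q.
\end{equation}
In particular $|\nabla P|\le Cn^2$ on $Q$. Since $P(a,\dots,a)\ge1/2$, we have $P(a,w')\ge1/4$ for $w'$ in a subcube of $[-a,a]^{d-1}$ of side $c/n^2$. Also $|P(0,w')|\le4/n^4\le1/8$. Integration in the first variable gives
\[
\E_\rho|\nabla P|\ge c\,n^{2-2d}.
\]

Let $\mathcal C\subset Q$ be the union of the two cubes of side $aL/n^2$ at the corners $\pm(a,\dots,a)$. By \eqref{eq:envelope}, the function $\mathbf 1_{\{w\notin\mathcal C\}}\sup_{|y|\le a/n^2}|\nabla P(w+y)|$ has $\rho$-mean at most $Cn^{2-2d}/L$. With probability at least $1-\delta/2$, its mean over the $w_i$ is at most $2Cn^{2-2d}/(L\delta)$.

Given $L$, we take $n=\lceil C'm^{1/(2d)}\rceil$, with $C'$ so large in terms of $L$ and $\delta$ that $m\rho(\mathcal C)\le\delta/2$. With probability at least $1-\delta/2$, no $w_i$ lies in $\mathcal C$. Since $d\ge3$, we have $p/\sqrt m\le a/n^2$ for large $m$. On the intersection of the two events,
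\[
|N_H(P)|=|N_H(P)-N_0(P)|\le\frac{2pC}{L\delta}\,n^{2-2d}\qquad\text{for all }H\in K .
\]
Take $v=q\nabla P/|\nabla P|$, with $v=0$ where $\nabla P=0$. Then $\ell_v(P)=q\,\E_\rho|\nabla P|$. For $L$ large in terms of $\delta$ we conclude that
\begin{equation}\label{eq:miss}
\Lambda(P)\ge c\,n^{2-2d}\qquad\text{for all }H\in K.
\end{equation}

\smallskip\noindent\textbf{Part (2): from moments to the error.}
Let $\mathcal D=\{\zeta\in\mathbb C:|\operatorname{Re}\zeta|<c_\Omega+1,\ |\operatorname{Im}\zeta|<1/(R\sqrt d)\}$. The function $U$ is holomorphic on $\mathcal D^d$, and $|U|\le C$ there by \eqref{eq:basic}. On a fixed closed cube inside $\Omega$ it is therefore $C$-Lipschitz, so its supremum on that cube is at most $C\norm U_{L^2(\Omega)}^{2/(d+2)}$.

We use the two-constants theorem \cite[Section 4.3]{Ran} in the following form. If a holomorphic function on $\mathcal D$ is bounded by $1$, and by $\eps\le1$ on a given real interval, then on a given compact subset of $\mathcal D$ it is bounded by a fixed positive power of $\eps$. Applying this to one variable after another gives $|U|\le C\norm U_{L^2(\Omega)}^{c}$ on a fixed polydisc around $0$.

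For odd $j$, the $j$th Taylor coefficient of $\tanh$ at $0$ satisfies
\[
|t_j|=2(2/\pi)^{j+1}\sum_{i\ge0}(2i+1)^{-j-1}\ge(2/\pi)^j .
\]
For $|\alpha|=j$, the coefficient of $x^\alpha$ in $U$ is $t_j\frac{j!}{\alpha!}\Lambda(w^\alpha)$. Cauchy's estimate thus gives $|\Lambda(w^\alpha)|\le C^{|\alpha|}\norm U_{L^2(\Omega)}^c$ for odd $|\alpha|$. The polynomial $P\in\Pi_{2n}$ is odd and bounded by $1$ on $Q$, so the absolute values of its coefficients sum to at most $C^n$. Hence $\Lambda(P)\le C^n\norm U_{L^2(\Omega)}^c$. Together with \eqref{eq:miss}, this gives $\norm U_{L^2(\Omega)}\ge e^{-Cn}$.
\end{proof}

\section{Overall Error Analysis}

The overall estimate \cite[Theorem 8]{NM} contains a generalization term that decays only with the batch size. Theorem~\ref{thm:main}(a) controls the exact loss directly, so no such term is needed. To return one network, we use a validation step as in \cite{GL}. We draw $k=\lceil\log_2(2/\delta)\rceil$ independent uniform indices from $\{0,\dots,T-1\}$ and evaluate the corresponding iterates on $T$ fresh batches. Let $\hat\theta$ be one of these iterates with the smallest mean validation loss.

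\begin{thm}[Overall error]\label{thm:overall}
Let Assumption~\ref{ass:analytic} hold, let $0<q<p$ and $\eta=\eta_0$, and draw all integration points independently and uniformly. For any batch sizes, with probability at least $1-3\delta$,
\[
\norm{F(\cdot;\hat\theta)-u^*}_{H^{1/2}(\Omega)}^2\le C\Big(\frac{\log(2/\delta)}T+e^{-cn_*}+\eps_q^2\Big),
\]
where $n_*$ is as in Theorem~\ref{thm:main}(a). Without Assumption~\ref{ass:analytic}, the same holds with $\log(2/\delta)/m+\eps_p^2$ in place of $e^{-cn_*}+\eps_q^2$.
\end{thm}

\begin{proof}
Here $\overline E=E$. With probability at least $1-\delta$, the average $\frac1T\sum_tE(\theta(t))$ obeys the asserted bound. This follows from Theorem~\ref{thm:main}(a) for the first claim, and from Theorem~\ref{thm:general} and \eqref{eq:chernoff} for the second. At least half of the iterates have exact loss at most twice this average. So with probability at least $1-\delta$, one of the $k$ candidates, say $\theta'$, does too. We apply both bounds \eqref{eq:chernoff} to the validation losses of each candidate, with failure probability $\delta/(2k)$ each. This gives $E(\hat\theta)\le4E(\theta')+4M\log(2k/\delta)/T$. The claim now follows from \eqref{eq:reg}.
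\end{proof}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
All constants in this proof are polynomial in the stated quantities. Let $v$ be a transport map of $u$ with $\sup|v|\le p$, and set $Z_i=c_iv(w_i)/\sqrt m$. Then $Z\in K$, and
\[
\ip{\J\psi_z}Z=\frac2m\sum_{i\le m/2}\nabla\psi_z(w_i)\cdot v(w_i)
\]
is a mean of independent variables with expectation $\A u(z)$. The summands are bounded by $pG$. By Assumption~\ref{ass:smooth} they are $C$-Lipschitz in $z$, on $\Omega$ and on $\partial\Omega$ separately. By Hoeffding's inequality, on each of these sets the centered process has sub-Gaussian increments of scale $C|z-z'|/\sqrt m$. Both sets have $\eps$-covering numbers at most $(1+2c_\Omega/\eps)^d$. Dudley's bound and the bounded differences inequality \cite{BLM} give, with probability at least $1-\delta$,
\[
\sup_z|\ip{\J\psi_z}Z-\A u(z)|\le C\sqrt{\log(2/\delta)/m}.
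\]
On $K$, the Hessian of $H\mapsto N_H(\psi_z)$ is block diagonal with operator norm at most $C/\sqrt m$. By Taylor's theorem, both $N_H(\psi_z)+\ip{\nabla_HN_H(\psi_z)}{Z-H}$ and $\ip{\J\psi_z}Z$ are within $Cp^2/\sqrt m$ of $N_Z(\psi_z)$. This proves the claim.
\end{proof}

For Lemma~\ref{lem:exact} we need to recover polynomials, and their derivatives, from their values at the initial weights. We use two classical facts in $L^s(-1,1)$ for $s\in\{1,\infty\}$. First, polynomials of degree at most $n$ satisfy the Markov and Bernstein inequalities \cite[Section 8.4]{DT}
\begin{equation}\label{eq:MB}
\norm{P'}_{L^s}\le Cn^2\norm P_{L^s},\qquad\norm{\sqrt{1-x^2}\,P'}_{L^s}\le Cn\norm P_{L^s}.
\end{equation}
Second, the arithmetic means $\mathsf M_n$ of the first $n$ partial sums of the Legendre series are uniformly bounded operators on $L^\infty$ \cite{Gro}, and by symmetry on $L^1$. The operator $2\mathsf M_{2n}-\mathsf M_n$ is the mean of the partial sums of degrees $n,\dots,2n-1$. Its rescaled tensor power $\mathsf V$ maps $L^s(Q)$ into $\Pi_{2n}$, has norm at most $C$, and is the identity on $\Pi_n$.

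\begin{lem}[Sampling of polynomials]\label{lem:sampling}
For $\gamma\in(0,1)$ there is $C_0$, depending only on $a,d,\gamma$, such that for $m\ge C_0n^{2d}\log(2/\delta)$ the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item $\E_\rho|\nabla P|\le(1+\gamma)\norm{\J P}_1$ for all $P\in\Pi_n$.
\item There are $D_1,\dots,D_d\in\R^{m\times m}$, with operator norms at most $C_0n^2$ on $\ell^1$, $\ell^2$ and $\ell^\infty$, such that $D_l(P(w_i))_i=(\partial_lP(w_i))_i$ for all $P\in\Pi_n$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $L$ be a large integer, and divide $[-a,a]$ at the points $a\cos(k\pi/(Ln))$. The interval containing $x$ has length
\[
b(x)\le C\Big(\frac{\sqrt{a^2-x^2}}{Ln}+\frac1{(Ln)^2}\Big).
\]
By \eqref{eq:MB}, univariate polynomials of degree at most $2n$ satisfy $\norm{bP'}_{L^s}\le(C/L)\norm P_{L^s}$. Products of the intervals divide $Q$ into boxes. Let $O_P$ be the function that on each box equals the oscillation of $P$ over that box.

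On an interval $I$ one has $P(x)=\avg_IP+\int_I\mathsf k(x,y)P'(y)\,dy$ with a kernel $|\mathsf k|\le1$. Using this identity in each variable gives, on a box $B$,
\[
O_P\le2\sum_{\emptyset\ne A\subset\{1,\dots,d\}}\avg_B\Big|\Big(\prod_{l\in A}b(w^l)\Big)\partial_AP\Big|,\qquad\partial_A=\prod_{l\in A}\partial_l .
\]
Averaging over boxes is a contraction on $L^s$. So the univariate bound, applied to one variable at a time, yields
\begin{equation}\label{eq:osc}
\norm{O_P}_{L^s(Q)}\le\frac CL\norm P_{L^s(Q)},\qquad P\in\Pi_{2n},\ s\in\{1,\infty\},
\end{equation}
with $C$ independent of $L$.

Let $\rho_m$ be the empirical measure of the $w_i$. Suppose that the $l$th side of $B$ is the $k_l$th interval counted from the nearer endpoint. Then $\rho(B)\ge c(Ln)^{-2d}\prod_lk_l$. Put $\omega=c\gamma^2m(Ln)^{-2d}$. By Chernoff's inequality, the probability that
\begin{equation}\label{eq:counts}
|\rho_m(B)-\rho(B)|\le\tfrac\gamma4\rho(B)\quad\text{for all boxes }B
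\end{equation}
fails is at most
\[
2^{d+1}\sum_{k_1,\dots,k_d\ge1}e^{-\omega k_1\cdots k_d}\le2^{d+1}e^{-\omega}(1-e^{-\omega})^{-d}.
\]
Here we used $\prod_lk_l\ge1+\sum_l(k_l-1)$. This probability is at most $\delta$ if $C_0$ is large in terms of $L$ and $\gamma$. From now on assume \eqref{eq:counts}.

For (1), we apply \eqref{eq:osc} to the components of $\nabla P$ and get
\[
\E_\rho|\nabla P|\le\sum_B\rho(B)\min_B|\nabla P|+\frac CL\E_\rho|\nabla P|\le\frac{\norm{\J P}_1}{1-\gamma/4}+\frac CL\E_\rho|\nabla P| .
\]
This proves (1) for large $L$.

For (2), equip $\R^m$ with the normalized counting measure. Let $\mathsf S\colon\Pi_{2n}\to\R^m$ be evaluation at the $w_i$. Let $\mathsf X$ map $y\in\R^m$ to the function that on each box $B$ equals the mean of the $y_i$ with $w_i\in B$. By \eqref{eq:osc} and \eqref{eq:counts}, both maps have norm at most $C$ for $s\in\{1,\infty\}$. Also $|P-\mathsf X\mathsf SP|\le O_P$. Hence, for large $L$, the operator $\mathsf R=\mathsf V(\mathrm{Id}-\mathsf X\mathsf S)$ on $\Pi_{2n}$ has norm at most $1/2$ for both values of $s$. For $P\in\Pi_n$ we have $(\mathrm{Id}-\mathsf R)P=\mathsf V\mathsf X\mathsf SP$. Therefore
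\[
D_l=\mathsf S\,\partial_l\,(\mathrm{Id}-\mathsf R)^{-1}\mathsf V\mathsf X
\]
maps $\mathsf SP$ to $\mathsf S\partial_lP$. By \eqref{eq:MB}, its norm is at most $Cn^2$ on $\ell^1$ and $\ell^\infty$, and by interpolation also on $\ell^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
We work on the event of Lemma~\ref{lem:sampling}.

\smallskip\noindent\textbf{A change of parameters.}
Let $H^l\in\R^m$ be the columns of $H$, let $\odot$ be the entrywise product, and let $\mathsf c=\operatorname{diag}(c_i)$. Define $\Psi(H)=H+\sum_{k\ge2}\Psi_k(H)$, where the $l$th column of $\Psi_k(H)$ is
\[
\frac1{k!}\sum_{l_2,\dots,l_k=1}^d\mathsf c\,(D_{l_2}\cdots D_{l_k})^{\!\top}\mathsf c\,\big(H^l\odot H^{l_2}\odot\dots\odot H^{l_k}\big).
\]
For $P\in\Pi_n$, expand each $P(w_i+H_i)$ in its finite Taylor series around $w_i$. The constant terms cancel in $N_H(P)$. By Lemma~\ref{lem:sampling}(2), the vector of values $\partial_{l_2}\cdots\partial_{l_k}\partial_lP(w_i)$ equals $D_{l_2}\cdots D_{l_k}(\partial_lP(w_i))_i$. Since $\mathsf c^2=\mathrm{Id}$, transposition gives
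\begin{equation}\label{eq:linear}
N_H(P)=\ip{\J P}{\Psi(H)}\qquad\text{for all }P\in\Pi_n\text{ and all }H .
\end{equation}

The formula above writes $\Psi_k$ as the diagonal of a $k$-linear map. The entries of a matrix $H$ are bounded by $\norm H_\infty/\sqrt m$, and $D_l^\top$ has norm at most $C_0n^2$ on $\ell^2$ and $\ell^\infty$. Let $s\in\{2,\infty\}$. Measure the value and any one argument of the $k$-linear map in $\norm\cdot_s$, and the other arguments in $\norm\cdot_\infty$. Its norm is then at most $(\mu/p)^{k-1}/k!$, where $\mu=Cpn^2/\sqrt m$. We choose $C_1$ so that $\kappa=48\mu$. Then $\mu\le1/48$, and summing over $k$ gives, for $H\in K$,
\[
\norm{\Psi(H)-H}_\infty\le\mu p,\quad
\norm{\Psi'(H)-\mathrm{Id}}_{s\to s}\le2\mu,\quad
\norm{\Psi''(H)[A,B]}_2\le\frac{3\mu}p\norm A_2\norm B_\infty .
\]
In particular $\norm{\Psi(H)}_\infty\le2p$ and $\norm{\Psi'(H)^{-1}}_{s\to s}\le2$.

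\smallskip\noindent\textbf{The correction.}
For $\norm Y_\infty\le2p$ set
\[
\xi_Y(H)=\Psi'(H)^{-1}(\Psi(H)-Y),\qquad\chi_Y(H)=\xi_Y(H)-(H-Y).
\]
Then $\norm{\xi_Y}_\infty\le8p$ and $\chi_Y(H)=(\mathrm{Id}-\Psi'(H))\xi_Y(H)+\Psi(H)-H$. So $\norm{\chi_Y}_\infty\le17\mu p$. Differentiating the identity $\Psi'\xi_Y=\Psi-Y$ gives
\[
\chi_Y'(H)[A]=-\Psi'(H)^{-1}\Psi''(H)[A,\xi_Y(H)],
\]
whence $\norm{\chi_Y'(H)}_{2\to2}\le48\mu$. As $K$ is convex, \eqref{eq:chi} follows. Differentiating \eqref{eq:linear} shows that
\begin{equation}\label{eq:tangent}
N_H(P)-\ip{\nabla_HN_H(P)}{\xi_Y(H)}=\ip{\J P}Y\qquad\text{for all }P\in\Pi_n .
\end{equation}

\smallskip\noindent\textbf{From polynomials to the residual.}
By Assumption~\ref{ass:analytic} and compactness, the functions $\psi_z$ are holomorphic and uniformly bounded on a fixed complex neighborhood of the cube $[-a-p,a+p]^d$. Their tensor Chebyshev coefficients on this cube therefore decay exponentially, uniformly in $z$. Since $|T_k'|\le k^2$ on $[-1,1]$, truncation gives $P_z\in\Pi_n$ with $|\nabla\psi_z-\nabla P_z|\le Ce^{-cn}$ on the cube. We apply \eqref{eq:tangent} to $P_z$ and \eqref{eq:basic} to $\psi_z-P_z$, and obtain
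\begin{equation}\label{eq:eY}
\big|e_Y(H)(z)-\ip{\J P_z}Y+\A u^*(z)\big|\le Ce^{-cn}.
\end{equation}

For (1), let $v$ be a transport map of $u$ with $\sup|v|\le q$. Lemma~\ref{lem:sampling}(1) gives $|\ell_v(P)|\le(1+\gamma)q\norm{\J P}_1$ on $\Pi_n$. By the Hahn--Banach theorem there is $Y$ with $\ip{\J P}Y=\ell_v(P)$ for all $P\in\Pi_n$ and
\[
\norm Y_\infty\le(1+\gamma)q=(1+\gamma)(1-2\gamma)p\le(1-\gamma)p .
\]
By \eqref{eq:basic}, $\ell_v(P_z)$ is within $Ce^{-cn}$ of $\ell_v(\psi_z)=\A u(z)$. Now \eqref{eq:eY} proves (1).

For (2), take $Y=\Psi(H')$. Then $\xi_Y(H')=0$, which means $Y-\chi_Y(H')=H'$. By \eqref{eq:linear} and \eqref{eq:basic}, $\ip{\J P_z}Y=N_{H'}(P_z)$ is within $Ce^{-cn}$ of $N_{H'}(\psi_z)$. Now \eqref{eq:eY} proves (2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norming}]
Let $U=F(\cdot;\theta(0)+H)-u$. By Assumption~\ref{ass:analytic} and \eqref{eq:basic}, both $U$ and $\Delta U$ are holomorphic and bounded by $C$ on a fixed complex neighborhood of $\overline\Omega$. Let $\Phi$ be either of them.

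On any segment of a fixed length in $\overline\Omega$, Chebyshev truncation approximates $\Phi$ in $C^1$ by a polynomial of degree $n$ with error $Ce^{-cn}$. By the first inequality in \eqref{eq:MB}, the derivative of $\Phi$ along the segment is at most $C(n^2\supn\Phi+e^{-cn})$. The domain satisfies a uniform interior cone condition, so the same bound holds for $\supn{\nabla\Phi}$. Any two points of $\overline\Omega$ are joined by a path in $\overline\Omega$ whose length is at most $C$ times their distance. Hence the bound also holds for the Lipschitz constant of $\Phi$ on $\overline\Omega$.

The maximum principle gives $\supn U\le C\supn{\A U}$. We use $\Phi=\Delta U$ on $\Omega$ and $\Phi=U$ on $\partial\Omega$ to obtain
\[
\supn{\A U}\le\sup_{\mathcal Z}|\A U|+Ch\big(n^2\supn{\A U}+e^{-cn}\big).
\]
For small $c_0$ this gives $\supn{\A U}\le2\sup_{\mathcal Z}|\A U|+Ce^{-cn}$. The claim follows because $r_H=\A U+\A(u-u^*)$.
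\end{proof}

\end{document}
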